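\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\title[Convergence rates for the Bayesian inverse Robin problem]{A short proof of convergence rates for the Bayesian inverse Robin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a Robin coefficient for the planar Laplace equation from noisy point measurements on another part of the boundary. Rasmussen, Seizilles, Girolami and Kazlauskaite proved that, under rescaled Gaussian priors, the posterior mean converges at a logarithmic rate for Sobolev coefficients and at an algebraic rate for analytic ones. We give a short, self-contained proof of their theorem. After a conformal map onto a rectangle, the difference of two potentials is a sine series whose coefficients decay exponentially, uniformly over all Robin coefficients. This series leads to both stability estimates and controls the likelihood on the whole parameter space. No corner regularity, covering numbers, small ball estimates or statistical tests are needed.
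\end{abstract}

\maketitle

\section{Introduction}
In corrosion detection one injects a current through the accessible part of the boundary of a conductor and measures the potential there. The aim is to find a Robin coefficient describing the damage on an inaccessible part, see \cite{inglese}. The problem is nonlinear and severely ill-posed, so it is not obvious that a Bayesian reconstruction approaches the truth as data accumulate. Rasmussen, Seizilles, Girolami and Kazlauskaite \cite[Theorem 3.1]{rsgk} showed that it does, with a logarithmic rate for a Mat\'ern-type prior and an algebraic rate for a squared exponential prior. In this paper we give a simpler proof of their theorem.

The proof in \cite{rsgk} verifies the conditions of the general theory in \cite{ggv,mnp,nickl}. Its analytic part uses regularity theory at the points where the boundary condition changes type, elliptic regularity in analytic classes, the logarithmic stability theorem of \cite{adr} and the H\"older stability argument of \cite{hy}. Its statistical part uses covering numbers, their relation to small ball probabilities, the Gaussian isoperimetric and correlation inequalities, and Hellinger tests. The general theory has since been extended to misspecified models \cite{ss} and to adaptive procedures \cite{gs}, but we know of no second proof of the theorem.

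None of the tools just listed is used here. Our starting point is that the four boundary arcs make the domain conformally a rectangle, on which the difference of two potentials can be found by separation of variables. The basic energy bound does not depend on the Robin coefficient, and it forces the Fourier coefficients $a_k$ of this difference to satisfy
\[
\sum_{k\ge1}k e^{2kL}a_k^2\le C,
\]
where $L$ is the height of the rectangle. We use this inequality three times. Truncating the series gives logarithmic stability. Together with a reflection and the three circles theorem, it gives H\"older stability. Inserted in the log-likelihood of $N$ observations, it shows that the random fluctuations are of order $\sqrt N$ simultaneously for all parameters. What remains are two explicit Gaussian computations, which cover both priors.

Several ingredients are borrowed. Fourier methods for the inverse Robin problem on a rectangle go back to \cite{inglese,fi}, and complex analysis is used for its stability in \cite{adr,cfjl}. Truncation of a Fourier series is the classical way to stabilize a Cauchy problem. The reflection across a Robin boundary is due to Lewy \cite{lewy}. The idea of obtaining H\"older stability by continuing the solution across that boundary is from \cite{hy}, and the positivity argument is from \cite{cj}. Our lower bound on the normalizing constant combines the argument of \cite[Lemma 8.1]{ggv} with a Gaussian comparison measure as in \cite{skf}. The use of rescaling to confine the posterior to a bounded set is from \cite{mnp}. Our contribution is to observe that one uniform bound on the series serves both halves of the proof and makes the general theory unnecessary.

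Section \ref{sec:robin} describes the model and states the two deterministic lemmas, which are proved in Appendices \ref{app:forward} and \ref{app:stability}. Section \ref{sec:bayes} introduces the observations and priors, and derives Theorem \ref{thm:main} with the help of three likelihood bounds proved in Appendix \ref{app:likelihood}.

Throughout, $C$ and $c$ are positive constants that may depend on the domain, the boundary data, $m_\beta$, $\epsilon$, the ground truth $\theta_0$ and the prior parameters $\alpha$ and $r$. They never depend on $\theta$ or $N$. A constant $C_M$ may depend on $M$ as well. We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $z=x+iy$.

\section{The inverse Robin problem}\label{sec:robin}
\subsection{Scalar Laplace equation}
The potential $u$ solves
\begin{equation}\label{eq:laplace}
\begin{aligned}
\Delta u&=0 &&\text{in }\cO, &\qquad \partial_\nu u&=h &&\text{on }\Gamma,\\
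u&=0 &&\text{on }\Gamma_0, &\qquad \partial_\nu u+\beta u&=0 &&\text{on }\Gamma_\beta,
\end{aligned}
\end{equation}
where $\nu$ is the outer unit normal.

\begin{assumption}[Domain]
The set $\cO\subset\mathbb{R}^2$ is a bounded Lipschitz domain whose boundary is a Jordan curve. Four points divide this curve into consecutive open arcs $\Gamma_\beta,\Gamma_0^1,\Gamma,\Gamma_0^2$, with $\Gamma_0=\Gamma_0^1\cup\Gamma_0^2$ and $\Gamma_\beta=(0,1)\times\{0\}$.
\end{assumption}

\begin{assumption}[Boundary data]
The current $h\in L^2(\Gamma)$ is nonnegative and not identically zero. The Robin coefficient is $\beta=\beta(\theta)=m_\beta+e^\theta$, where $m_\beta\ge0$ is fixed and $\theta\in\Theta:=H^1(\Gamma_\beta)$.
\end{assumption}

These assumptions are in force throughout. They include the setting of \cite{rsgk}, where $\cO$ is smooth, $m_\beta>0$, and $h\in H^{1/2}(\Gamma)$ is nonnegative and nonconstant. By symmetry we may suppose that $\cO$ lies locally above $\Gamma_\beta$. We fix $0<\epsilon<1/2$ and put $\Gamma_{\beta,\epsilon}=(\epsilon,1-\epsilon)\times\{0\}$.

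Let $V=\{v\in H^1(\cO):v|_{\Gamma_0}=0\}$, with norm $\|v\|_V=\|\nabla v\|_{L^2(\cO)}$. By the Poincar\'e inequality and the Lax--Milgram theorem there is a unique $u_\theta\in V$ with
\begin{equation}\label{eq:weak}
\int_\cO\nabla u_\theta\cdot\nabla v+\int_{\Gamma_\beta}\beta(\theta)u_\theta v=\int_\Gamma hv\qquad\text{for all }v\in V.
\end{equation}
This is the weak solution of \eqref{eq:laplace}, and the forward map is $\cG(\theta)=u_\theta|_\Gamma$. We fix a ground truth $\theta_0\in\Theta$ and write
\[
u_0=u_{\theta_0},\qquad \beta_0=\beta(\theta_0),\qquad f_\theta=\cG(\theta)-\cG(\theta_0).
\]
Let $\lambda$ be normalized arc length on $\Gamma$, and let $\|\cdot\|_\lambda$ be the norm of $L^2(\lambda)$.

\subsection{Series expansion and stability}
There are $L>0$ and a conformal map
\[
\Psi:\cO\to R:=(0,\pi)\times(0,L)
\]
which extends to a H\"older continuous homeomorphism of the closures, taking $\Gamma$ to the bottom side, $\Gamma_\beta$ to the top side and $\Gamma_0$ to the vertical sides. This is classical: compose a Riemann map of $\cO$ onto the disc with a Schwarz--Christoffel map. The latter is $\frac12$-H\"older. The former is smooth up to the boundary if $\cO$ is smooth, and H\"older if $\partial\cO$ is a quasicircle, as every Lipschitz Jordan curve is; see \cite[Chapters 2, 3 and 5]{pommerenke}. By Schwarz reflection, $\Psi$ extends holomorphically across $\Gamma_\beta$ with $\Psi'\ne0$ there.

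In the first lemma no bound on $\theta$ is assumed.

\begin{lemma}[Forward regularity]\label{lem:forward}
There is $0<\gamma<1$ such that the following holds for all $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item $\|f_\theta\|_\lambda\le C\|e^\theta-e^{\theta_0}\|_{L^2(\Gamma_\beta)}$.
\item There are real numbers $a_k=a_k(\theta)$, continuous in $\theta$, such that
\begin{equation}\label{eq:series}
u_\theta-u_0=\Re F_\theta,\qquad F_\theta=\sum_{k\ge1}a_k\sin(k\Psi),\qquad \sum_{k\ge1}ke^{2kL}a_k^2\le C.
\end{equation}
The series for $F_\theta$ converges in $H^1(\cO)$, and $\|F_\theta\|_{H^1(\cO)}\le C$.
\item $\sup_k|a_k|\le C\|f_\theta\|_\lambda^\gamma$.
\end{enumerate}
\end{lemma}

Since $\Psi$ is real on $\Gamma$, taking traces in \eqref{eq:series} gives, with $e_k:=\sin(k\Psi)|_\Gamma$,
\begin{equation}\label{eq:data}
f_\theta=\sum_{k\ge1}a_ke_k,\qquad |e_k|\le1,\qquad |a_k|\le Ce^{-kL}.
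\end{equation}
We always use this continuous version of $f_\theta$. It is uniformly bounded and jointly measurable in $(\theta,x)$. Point values of $\cG(\theta)=\cG(\theta_0)+f_\theta$ are then determined by a Borel version of $\cG(\theta_0)$, whose choice plays no role.

For stability we restrict $\theta$ to one of the sets
\begin{align*}
\cR_1(M)&=\{\theta\in\Theta:\|\theta\|_{H^1(\Gamma_\beta)}\le M\},\\
\cR_2(M)&=\{\theta\in\cR_1(M):\theta\text{ extends holomorphically to }|\Im z|<1\text{ with }|\theta|\le M\}.
\end{align*}

\begin{lemma}[Conditional stability]\label{lem:stability}
There is $0<\tau<1$, depending only on $\epsilon$ and on $\cO$ with its four arcs, with the following property. Put $\omega_1(\delta)=|\log\delta|^{-1/8}$ and $\omega_2(\delta)=\delta^\tau$. If $j\in\{1,2\}$, $0<\delta\le1/2$, $\theta,\theta_0\in\cR_j(M)$ and $\|f_\theta\|_\lambda\le\delta$, then
\[
\|\theta-\theta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}\le C_M\,\omega_j(\delta).
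\]
\end{lemma}

\section{The Bayesian approach}\label{sec:bayes}
The data $D_N=(Y_i,X_i)_{i=1}^N$ are generated by
\begin{equation}\label{eq:obs}
Y_i=\cG(\theta_0)(X_i)+\varepsilon_i,\qquad X_i\sim\lambda,\quad\varepsilon_i\sim N(0,1),
\end{equation}
with all $X_i$ and $\varepsilon_i$ independent. Their law is $P_{\theta_0}^N$. The log-likelihood is, up to a constant, $\ell_N(\theta)=-\frac12\sum_i(Y_i-\cG(\theta)(X_i))^2$, and we work with
\begin{equation}\label{eq:ratio}
\Lambda_N(\theta):=\ell_N(\theta)-\ell_N(\theta_0)=\sum_{i=1}^N\Big(\varepsilon_if_\theta(X_i)-\tfrac12f_\theta(X_i)^2\Big).
\end{equation}
A prior $\Pi$ gives the posterior
\[
\Pi(d\theta|D_N)=Z_N^{-1}e^{\Lambda_N(\theta)}\,\Pi(d\theta),\qquad Z_N=\int e^{\Lambda_N}\,d\Pi.
\]

\subsection{Choice of prior}
The priors are those of \cite{rsgk}. Regard $\Gamma_\beta$ as a subset of the torus $\T=[-\pi,\pi)$. Let $\phi_0=1/\sqrt{2\pi}$, and let $\phi_k(x)$ be $\cos(kx)/\sqrt\pi$ for $k>0$ and $\sin(kx)/\sqrt\pi$ for $k<0$. Write $\hat\theta(k)=\langle\theta,\phi_k\rangle_{L^2(\T)}$. For $\alpha>3/2$ and $r>0$ put
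\begin{align*}
w_{k,1}&=(1+k^2)^{-\alpha/2}, & \kappa_{N,1}&=N^{-1/(4\alpha+2)},\\
w_{k,2}&=e^{-rk^2/2}, & \kappa_{N,2}&=1/\log N.
\end{align*}
The rescaled Mat\'ern-type prior $\Pi_1$ and squared exponential prior $\Pi_2$ are the laws of
\begin{equation}\label{eq:prior}
\kappa_{N,j}\sum_{k\in\Z}g_kw_{k,j}\phi_k,\qquad g_k\overset{\mathrm{iid}}{\sim}N(0,1),
\end{equation}
restricted to $\Gamma_\beta$. The ground truth will be the restriction of a function on $\T$ with
\begin{equation}\label{eq:truth}
\sum_{k\in\Z}\hat\theta_0(k)^2/w_{k,j}^2<\infty.
\end{equation}
For $j=1$ these restrictions form $H^\alpha(\Gamma_\beta)$, by Sobolev extension. For $j=2$ they form, by definition, the space $\mathcal{A}_r(\Gamma_\beta)$.

The likelihood depends only on $\theta|_{\Gamma_\beta}$, so we may form the posterior on $\T$ and restrict afterwards. We do so from now on, using the norms
\[
\|\theta\|_{(j)}^2=\sum_{k\in\Z}\rho_{k,j}\hat\theta(k)^2,\qquad \rho_{k,1}=1+k^2,\quad\rho_{k,2}=e^{4|k|}.
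\]
Since $S_j:=\sum_k\rho_{k,j}w_{k,j}^2<\infty$, the norm $\|\cdot\|_{(j)}$ is finite at $\theta_0$ and $\Pi_j$-almost surely. Moreover,
\begin{equation}\label{eq:balls}
\|\theta\|_{(j)}\le M\quad\Longrightarrow\quad\theta|_{\Gamma_\beta}\in\cR_j(M).
\end{equation}
This is clear for $j=1$. For $j=2$ it follows from $\rho_{k,1}\le\rho_{k,2}$, the bound $|\phi_k(z)|\le e^{|k|}/\sqrt\pi$ for $|\Im z|<1$, and the Cauchy--Schwarz inequality.

\subsection{Convergence of the posterior mean}
Fix $j\in\{1,2\}$ and put $n=\kappa_{N,j}^{-2}$. Thus $n=N^{1/(2\alpha+1)}$ or $n=(\log N)^2$, and in both cases
\begin{equation}\label{eq:n}
\log N\le n\le N^{1/4}\qquad\text{for large }N.
\end{equation}

\begin{lemma}[Likelihood bounds]\label{lem:likelihood}
Assume \eqref{eq:truth}. There are $c_0,C_0>0$ such that, with $P_{\theta_0}^N$-probability tending to one,
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_N(\theta)\le-\frac12N\|f_\theta\|_\lambda^2+\frac14N^{3/5}$ for all $\theta$,
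\item $Z_N=\int e^{\Lambda_N}\,d\Pi_j\ge e^{-C_0n}$,
\item $\int\exp\big(\Lambda_N(\theta)+c_0n\|\theta\|_{(j)}^2\big)\,\Pi_j(d\theta)\le e^n$.
\end{enumerate}
\end{lemma}

The posterior mean $\E_j[\theta|D_N]$ exists as a Bochner integral, because $e^{\ell_N}\le1$ and $\|\theta\|_{(j)}$ is $\Pi_j$-integrable. As in \cite{rsgk}, random variables $T_N$ tend to zero in $P_{\theta_0}^N$-probability \emph{with rate} $r_N$ if $P_{\theta_0}^N(|T_N|>Cr_N)\to0$ for some $C$. The following is \cite[Theorem 3.1]{rsgk}, with an explicit exponent in (i) and the supremum norm added in (ii).

\begin{theorem}\label{thm:main}
Let the data be given by \eqref{eq:obs} and the priors by \eqref{eq:prior}.
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha>3/2$, $\theta_0\in H^\alpha(\Gamma_\beta)$ and $\delta_N=N^{-\alpha/(2\alpha+1)}$. Then
\[
\|\E_1[\theta|D_N]-\theta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}\to0
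\]
in $P_{\theta_0}^N$-probability with rate $|\log\delta_N|^{-\sigma}$, where $\sigma=1/8$.
\item Let $r>0$, $\theta_0\in\mathcal{A}_r(\Gamma_\beta)$ and $\delta_N=N^{-1/2}\log N$. Then
\[
\|\E_2[\theta|D_N]-\theta_0\|_{L^2(\Gamma_{\beta,\epsilon})}\le\|\E_2[\theta|D_N]-\theta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}\to0
\]
in $P_{\theta_0}^N$-probability with rate $\delta_N^\sigma$, for some $0<\sigma<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cE(\theta)=\|\theta-\theta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}$. The error of the posterior mean is at most $\int\cE\,d\Pi_j(\cdot|D_N)$, and by Sobolev embedding
\begin{equation}\label{eq:growth}
\cE(\theta)\le C\exp\big(\tfrac12c_0\|\theta\|_{(j)}^2\big).
\end{equation}
Fix $M\ge\|\theta_0\|_{(j)}$ with $\frac12c_0M^2\ge C_0+2$. Take $N$ large, assume the three bounds of Lemma \ref{lem:likelihood}, and split the integral into three parts.

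If $\|\theta\|_{(j)}>M$, then \eqref{eq:growth} gives $\cE(\theta)\le C\exp(c_0n\|\theta\|_{(j)}^2-(C_0+2)n)$. By bounds (ii) and (iii), these $\theta$ contribute at most $Ce^{-n}$.

If $\|\theta\|_{(j)}\le M$ and $\|f_\theta\|_\lambda>N^{-1/5}$, then $\Lambda_N(\theta)\le-\frac14N^{3/5}$ by bound (i). By bound (ii), these $\theta$ contribute at most $C_M\exp(C_0n-\frac14N^{3/5})$.

For all other $\theta$, Lemma \ref{lem:stability} and \eqref{eq:balls} give $\cE(\theta)\le C_M\omega_j(N^{-1/5})$.

The first two contributions are $O(1/N)$ by \eqref{eq:n}. Hence, with probability tending to one,
\[
\|\E_j[\theta|D_N]-\theta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}\le C\omega_j(N^{-1/5}).
\]
For $j=1$ the right side is a constant multiple of $|\log\delta_N|^{-1/8}$. For $j=2$ it is $CN^{-\tau/5}\le C\delta_N^\sigma$ with $\sigma=2\tau/5$.
\end{proof}

\begin{remark}
The loss $\|\beta(\theta)-\beta_0\|_{L^\infty(\Gamma_{\beta,\epsilon})}$ also satisfies \eqref{eq:growth}, and it is at most $C_M\cE(\theta)$ when $\|\theta\|_{(j)}\le M$. The right side of \eqref{eq:growth} is $\Pi_j$-integrable by \eqref{eq:moment} below. So the posterior mean of $\beta$ itself exists in $C(\overline{\Gamma}_{\beta,\epsilon})$ and converges at the same rates, a point left open in \cite[Remark 1]{rsgk}.
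\end{remark}

\section{Conclusions}
Both convergence rates of \cite{rsgk} follow from the expansion \eqref{eq:series}, classical function theory and elementary Gaussian estimates. The argument uses the planar four-arc geometry of that theorem, and does not replace the general theory for other models. It also uses only the accuracy $N^{-1/5}$ for $\cG(\theta)$, whereas the proof in \cite{rsgk} passes through the accuracy $\delta_N$. This affects only the constant in (i) and the value of $\sigma$ in (ii), neither of which is specified in \cite[Theorem 3.1]{rsgk}. We have not tried to optimize the exponents.

\appendix
\section{Forward regularity}\label{app:forward}
\begin{proof}[Proof of Lemma \ref{lem:forward}]
(i) Taking $v=u_\theta$ in \eqref{eq:weak} and using $\beta\ge0$ gives $\|u_\theta\|_V\le C$. The difference $w=u_\theta-u_0$ satisfies
\begin{equation}\label{eq:diff}
\int_\cO\nabla w\cdot\nabla v+\int_{\Gamma_\beta}\beta wv=-\int_{\Gamma_\beta}(\beta-\beta_0)u_0v\qquad\text{for all }v\in V.
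\end{equation}
Take $v=w$. H\"older's inequality and the boundedness of the trace $V\to L^4(\partial\cO)$ give $\|w\|_V\le C\|\beta-\beta_0\|_{L^2(\Gamma_\beta)}$, which implies (i). The same estimate holds for any pair of parameters, so $\theta\mapsto u_\theta\in V$ is continuous.

(ii) Let $V_R$ be the space of $H^1(R)$-functions vanishing on the vertical sides, with the gradient norm. In both $V$ and $V_R$ the functions continuous up to the boundary are dense, see \cite{bernard}. Composition with $\Psi$ is a bijection between these dense subspaces and preserves the Dirichlet integral. It is therefore an isometry of $V_R$ onto $V$.

Expand $w\circ\Psi^{-1}$ in its sine series $\sum_{k\ge1}c_k(\eta)\sin(k\xi)$, where $(\xi,\eta)\in R$. This series is orthogonal and convergent in $V_R$. In \eqref{eq:diff}, let $v$ be the pullback of $\varphi(\eta)\sin(k\xi)$, where $\varphi\in C^1[0,L]$ and $\varphi(L)=0$. Then $v=0$ on $\Gamma_\beta$, so
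\[
\int_0^L(c_k'\varphi'+k^2c_k\varphi)\,d\eta=0.
\]
Thus $c_k''=k^2c_k$ and $c_k'(0)=0$, that is, $c_k(\eta)=a_k\cosh(k\eta)$. As a coefficient of $w$ in a fixed orthogonal system, $a_k$ is continuous in $\theta$. Since $\sin(k\xi)\cosh(k\eta)=\Re\sin(k(\xi+i\eta))$, we obtain $w=\sum_ka_k\Re\sin(k\Psi)$ in $V$, and
\[
\frac\pi4\sum_{k\ge1}ka_k^2\sinh(2kL)=\|w\|_V^2\le C.
\]
The imaginary part of a finite real combination of the functions $\sin(k\Psi)$ vanishes on $\Gamma$ and has the same Dirichlet integral as the real part. By the Poincar\'e inequality, the series for $F_\theta$ therefore converges in $H^1(\cO)$ with $\|F_\theta\|_{H^1(\cO)}\le C$.

(iii) Let $\mu$ be a H\"older exponent of $\Psi$, and let $t=\sup_\Gamma|f_\theta|\le C$. The function $\xi\mapsto\sum_ka_k\sin(k\xi)$ is bounded by $t$ on $(0,\pi)$, so $|a_k|\le2t$. Its Lipschitz constant is at most $\sum_kk|a_k|\le C$, so $f_\theta$ is $\mu$-H\"older with constant $C$. Hence $|f_\theta|\ge t/2$ on a subarc of length $ct^{1/\mu}$, and $\|f_\theta\|_\lambda^2\ge ct^{2+1/\mu}$. This proves (iii) with $\gamma=2\mu/(2\mu+1)$.
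\end{proof}

\section{Conditional stability estimates}\label{app:stability}
We use two textbook results. The first is local regularity for the Neumann problem: a harmonic $H^1$-function whose normal derivative on a flat part of the boundary is in $H^s_{\rm loc}$, $s\ge1/2$, is in $H^{s+3/2}$ near each point of that part; see \cite[Chapter 2]{lm}. The second is Hadamard's three circles theorem applied along finite chains of discs: given a connected open set $D\subset\mathbb{C}$, a closed disc $E\subset D$ and a compact set $K\subset D$, there is $0<\vartheta<1$ such that
\begin{equation}\label{eq:circles}
\sup_K|F|\le\big(\sup_E|F|\big)^{\vartheta}\big(\sup_D|F|\big)^{1-\vartheta}
\end{equation}
for all bounded holomorphic $F$ on $D$.

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Write $I=\Gamma_{\beta,\epsilon}$ and $F=F_\theta$. We first show that in both cases
\begin{equation}\label{eq:reduction}
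\|\theta-\theta_0\|_{L^\infty(I)}\le C_M\|F\|_{L^2(I)}^{1/4}.
\end{equation}

Multiplication by $\beta\in H^1(\Gamma_\beta)$ preserves $H^{1/2}$ and $H^1$. Applying Neumann regularity to $\partial_\nu u_\theta=-\beta u_\theta$, first with $s=1/2$ and then with $s=1$, shows that $u_\theta$ is locally $H^{5/2}$ near $\Gamma_\beta$. Thus $u_\theta$ is $C^1$ on $\cO\cup\Gamma_\beta$, and by the Cauchy--Riemann equations so is $F$. We need no bound on these norms.

Testing the equation for $u_0$ with $v=\min(u_0,0)$ gives $\|v\|_V^2\le\int_\Gamma hv\le0$, so $u_0\ge0$. Since $h\ne0$, we have $u_0\not\equiv0$. At a zero of $u_0$ on $\Gamma_\beta$, Hopf's lemma would give $\partial_\nu u_0<0$, contrary to the Robin condition. Hence $u_0\ge c$ on $\overline I$.

Put $p=(\beta-\beta_0)u_0$. Then $|\theta-\theta_0|\le C_M|p|$ on $I$. Also $\|p\|_{H^1(I)}\le C_M$, so $p$ is $\frac12$-H\"older on $I$ with constant $C_M$. The Robin conditions read $\partial_yu_\theta=\beta u_\theta$ and $\partial_yu_0=\beta_0u_0$. Subtracting them and using $\partial_y\Re F=-\partial_x\Im F$ gives
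\[
p=-\partial_x\Im F-\beta\Re F\qquad\text{on }I.
\]
Given $x\in I$ and $0<s\le|I|$, let $\chi\ge0$ be the tent function of integral one on a subinterval of $\overline I$ of length $s$ containing $x$. Then $\|\chi\|_{H^1}\le Cs^{-3/2}$, and integration by parts gives
\[
|p(x)|\le C_Ms^{1/2}+\Big|\int_Ip\chi\Big|\le C_M\big(s^{1/2}+s^{-3/2}\|F\|_{L^2(I)}\big).
\]
As $\|F\|_{L^2(I)}\le C$, we may take $s=c\|F\|_{L^2(I)}^{1/2}$, or let $s\to0$ if this is zero. This proves \eqref{eq:reduction}.

It remains to bound $F$ on $I$. By Lemma \ref{lem:forward} (iii) we have $|a_k|\le C\delta^\gamma$ for all $k$.

\medskip\noindent\emph{The case $j=1$.} Since $|\Psi'|\ge c$ on $I$, a change of variables and orthogonality on the top side of $R$ give
\[
\|F\|_{L^2(I)}^2\le C\int_0^\pi\Big|\sum_{k\ge1}a_k\sin(k(\xi+iL))\Big|^2d\xi\le C\sum_{k\ge1}e^{2kL}a_k^2.
\]
(This holds for partial sums, and passes to the limit by continuity of the trace.) Split the last sum at $k_*=\gamma|\log\delta|/(2L)$. The terms with $k\le k_*$ add up to at most $C\delta^{2\gamma}e^{2k_*L}=C\delta^\gamma$. The others add up to at most $C/k_*$ by \eqref{eq:series}. Hence $\|F\|_{L^2(I)}^2\le C/|\log\delta|$, and \eqref{eq:reduction} gives the claim.

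\medskip\noindent\emph{The case $j=2$.} We continue $F$ across $I$ by Lewy's reflection. Let $B=(\epsilon/2,1-\epsilon/2)\times(-b,b)$, where $0<b<1$ is so small that $B\cap\cO$ is the upper half $B^+$ of $B$ and $\overline{B^+}\subset\cO\cup\Gamma_\beta$. On $B$ the function $\beta$ is holomorphic and bounded by $C_M$. Fix a holomorphic $U_0$ on $B^+$ with real part $u_0$, and put $U=U_0+F$. Then $\Re U=u_\theta$ and $\|U\|_{H^1(B^+)}\le C$. The holomorphic function
\[
H=U'+i\beta U
\]
is continuous up to the real axis, where $\Im H=-\partial_yu_\theta+\beta u_\theta=0$. By Schwarz reflection it extends to $B$, with $\|H\|_{L^2(B)}\le C_M$. Fix $z_0\in B^+$. Then
\[
U(z)=e^{-iA(z)}\Big(U(z_0)+\int_{z_0}^ze^{iA(\zeta)}H(\zeta)\,d\zeta\Big),\qquad A(z)=\int_{z_0}^z\beta(\zeta)\,d\zeta,
\]
holds on $B^+$ and extends $U$ to $B$. An $L^2$-bound on a holomorphic function bounds it on compact subsets, so this formula shows that $|U|\le C_M$ on each fixed compact subset of $B$. The same applies to $U_0$, which is the case $\theta=\theta_0$. Thus $F$ extends holomorphically to $\cO\cup B$ and is bounded by $C_M$ on each fixed compact subset.

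Fix a closed disc $E\subset\cO$ on which $\Im\Psi\le L/4$. The geometric mean of our two bounds on $a_k$ is $|a_k|\le C\delta^{\gamma/2}e^{-kL/2}$, and $|\sin(k\Psi)|\le e^{kL/4}$ on $E$. Hence $\sup_E|F|\le C\delta^{\gamma/2}$. Apply \eqref{eq:circles} with $K=\overline I$ and a fixed connected open set $D\supset E\cup\overline I$ that has compact closure in $\cO\cup B$. We get $\sup_I|F|\le C_M\delta^{\gamma\vartheta/2}$, and \eqref{eq:reduction} gives the claim with $\tau=\gamma\vartheta/8$.
\end{proof}

\section{Likelihood bounds}\label{app:likelihood}
\begin{proof}[Proof of Lemma \ref{lem:likelihood}]
(i) Inserting \eqref{eq:data} in \eqref{eq:ratio} gives
\[
\Lambda_N(\theta)+\tfrac12N\|f_\theta\|_\lambda^2=\sum_ka_kA_k-\frac12\sum_{k,l}a_ka_lB_{kl},
\]
where
\[
A_k=\sum_{i=1}^N\varepsilon_ie_k(X_i),\qquad B_{kl}=\sum_{i=1}^N\Big(e_k(X_i)e_l(X_i)-\int e_ke_l\,d\lambda\Big).
\]
For every $\theta$, the right side is at most
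\[
W_N:=C\sum_ke^{-kL}|A_k|+C\sum_{k,l}e^{-(k+l)L}|B_{kl}|.
\]
Each $A_k$ and $B_{kl}$ is centred with variance at most $N$, so $\E W_N\le C\sqrt N$. By Markov's inequality, $W_N\le\frac14N^{3/5}$ with probability tending to one.

\medskip
(ii) Let $t_k=w_{k,j}^2/n$ be the prior variances. We first check that
\begin{equation}\label{eq:logdet}
J_N:=\sum_{k\in\Z}\log(1+Nt_k)\le Cn
\end{equation}
for large $N$. If $j=1$, then $N=n^{2\alpha+1}$ and $Nt_k\le(n/|k|)^{2\alpha}$ for $k\ne0$, so
\[
J_N\le\log(1+N)+2n\int_0^\infty\log(1+x^{-2\alpha})\,dx\le Cn.
\]
If $j=2$, then
\[
J_N\le(2\log N+1)\log(1+N)+N\sum_{|k|>\log N}e^{-rk^2}\le C(\log N)^2=Cn.
\]

Let $Q$ be the law of $\theta_0+\sum_kg_ks_k\phi_k$, where $s_k^2=t_k/(1+Nt_k)$. Adding the Kullback--Leibler divergences of the independent coordinates, and using $s_k^2\le t_k$, \eqref{eq:truth} and \eqref{eq:logdet}, we find
\[
\mathrm{KL}(Q\|\Pi_j)=\frac12\sum_k\Big(\frac{\hat\theta_0(k)^2}{t_k}+\frac{s_k^2}{t_k}-1+\log(1+Nt_k)\Big)\le Cn.
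\]
Since $Ns_k^2\le\log(1+Nt_k)$, under $Q$ the variable $\theta(x)-\theta_0(x)$ is a centred Gaussian with variance at most $J_N/N\le Cn/N$. If $G\sim N(0,s)$ with $s\le1$, then $\E(e^G-1)^2=e^{2s}-2e^{s/2}+1\le7s$. Lemma \ref{lem:forward} (i) and Fubini's theorem now give, for large $N$,
\[
q:=\int\|f_\theta\|_\lambda^2\,Q(d\theta)\le Cn/N.
\]
By Jensen's inequality,
\[
\log Z_N\ge\int\Lambda_N\,dQ-\mathrm{KL}(Q\|\Pi_j).
\]
By \eqref{eq:ratio}, the integral is a sum of $N$ independent variables. Each has mean $-q/2$ and second moment at most $\iint(f_\theta^2+\frac14f_\theta^4)\,d\lambda\,dQ\le Cq$, because $|f_\theta|\le C$. The sum thus has mean at least $-Cn$ and variance at most $Cn$. By Chebyshev's inequality it falls more than $n$ below its mean with probability at most $C/n\to0$. This proves (ii).

\medskip
(iii) Put $c_0=1/(4S_j)$. Under $\Pi_j$, the variable $c_0n\|\theta\|_{(j)}^2$ is a convex combination of the variables $g_k^2/4$, with weights $\rho_{k,j}w_{k,j}^2/S_j$. By convexity of the exponential,
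\begin{equation}\label{eq:moment}
\int\exp\big(c_0n\|\theta\|_{(j)}^2\big)\,\Pi_j(d\theta)\le\E e^{g_0^2/4}=\sqrt2.
\end{equation}
Since $\E e^{\Lambda_N(\theta)}=1$ for every $\theta$, the integral in (iii) has expectation at most $\sqrt2$. By Markov's inequality it exceeds $e^n$ with probability at most $\sqrt2e^{-n}\to0$.
\end{proof}

\end{document}
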